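# Underdetermined Polytopic Matrix Factorization with Dependent Sources: Stable Identifiability and an Exponential Statistical-Query Barrier on the Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Underdetermined polytopic matrix factorization (PMF) recovers $r$ latent components from $M<r$ mixtures by restricting them to a face-span skeleton. Its identifiability theorem is noiseless and requires samples in every cell, which on the cube means exponentially many. We study noisy observations of dependent sources. On the cube, with fixed face dimension and a local nondegeneracy condition on the source law, polynomially many samples stably determine both factors up to a gain and a signed permutation, among mixing matrices with a prescribed injectivity margin. A weaker, linear form of identifiability holds for every sign-symmetric polytope under a connectivity condition. For Gaussian mixing on the cube and noise level $\eta\le r^{-C}$, the number of measurements needed over this source class is of order $1+r/\log(1/\eta)$. Identification can nevertheless be intractable for statistical-query algorithms. If $4\le M\le cr/\log r$, most Gaussian matrices admit a source law in the same class that forces $2^{\Omega(r)}$ queries or tolerance $2^{-\Omega(r)}$, even without noise. For $p$-sparse codes with $2p\le M$ and $p\log r\ge CM\log M$, the corresponding bound is $r^{\Omega(p)}$. The lower bounds come from spherical designs of very high degree supported on the projected skeleton.

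## 1 Introduction

Polytopic matrix factorization identifies latent vectors from the geometry of their domain (Tatli & Erdogan, 2021). Its appeal over independent component analysis is that the components may be dependent. Anonymous (2027) extends PMF to fewer measurements than components. That work confines the sources to a skeleton of $J$ cells of dimension $p$ and proves exact recovery from at least $J[J(p-1)+1]$ noiseless samples. Its most striking example is the cube, where codes are dense and four measurements can identify any number of sources.

For the cube, however, $J$ is exponential in $r$. Anonymous (2027) lists the sample count, noise stability and solver convergence as limitations. Together they ask whether dense dependent codes can be learned from underdetermined data with reasonable resources.

We show that the statistical and computational answers differ. Statistically, the exponential count is unnecessary. A candidate that fits polynomially many samples fits most of the source distribution, including many groups of four adjacent faces that were never sampled. If the candidate has an injectivity margin, these groups force it to be correct.

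Computationally, an exponential cost returns in the statistical-query model. Dependence lets the source law reweight the projected skeleton until its moments agree, to very high degree, with those of a uniform sphere. This can be done within the class of laws for which we prove identifiability. The same construction shows that our measurement count has the optimal order.

### 1.1 Related Work

Hillar & Sommer (2015) prove uniqueness for sparse codes, and Garfinkle & Hillar (2019) prove stability. Cruces (2015) identifies underdetermined mixing matrices from Cartesian support geometry. Behr & Munk (2017) prove stable recovery of finite-alphabet sources when mixture values are separated and certain source patterns occur. Our sources have unknown real amplitudes and free real coordinates, and no particular pattern has to be sampled. The four-term relations that we use appear in Anonymous (2027, Proposition G.2). Using them on most of a distribution is in the spirit of linearity testing (Blum et al., 1993).

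Efficient overcomplete methods use independence (Goyal et al., 2014) or moment conditions expressing sparsity (Anandkumar et al., 2014; Barak et al., 2015). Anderson et al. (2014) give an exponential sample lower bound for independent sources in low dimension. Our query bound concerns instances with polynomial sample complexity, and it starts at overcompleteness $r/M=C\log r$.

Moment matching is a standard route to statistical-query bounds (Diakonikolas et al., 2017; 2023a), and spherical designs have served this purpose for mixtures of classifiers (Diakonikolas et al., 2023b). Positive quadrature on dense point sets is due to Mhaskar et al. (2001); we prove a version with explicit dependence on dimension. Our covering lemma follows second-moment work on Gaussian signed sums (Turner et al., 2020; Becchetti et al., 2022), amplified by concentration as in Frieze (1990). Choosing coefficients so as to conceal a basis is also the idea behind the signatures of Gentry et al. (2008).

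### 1.2 Contributions

- **Stable identifiability from polynomially many samples.** Under a margin condition and a source condition, we obtain linear identifiability for sign-symmetric polytopes and joint recovery for the cube (Theorems 3.2 and 3.3).
- **Designs on projected skeletons.** At sufficient overcompleteness, Gaussian images of the cube, $\ell_1$ and simplex skeletons support spherical designs of very high degree (Theorem 4.1).
- **A measurement law and a computational gap.** On the cube, we determine the order of the number of measurements needed at small noise. We also exhibit identifiable instances with exponential statistical-query complexity (Theorem 4.3).

## 2 Background

### 2.1 Face-Span Skeletons

Let $\mathcal P\subseteq[-1,1]^r$ be a full-dimensional polytope. Fix a face dimension $k$ and put $p=k+1$. A *span* is a $p$-dimensional subspace spanned by a $k$-face, and $J$ is the number of spans. A *cell* is the intersection of a span with $\mathcal P$. The skeleton $\Sigma$ is the union of the cells.

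For $I\subseteq[r]$, let $E_I=\operatorname{span}\{e_i:i\in I\}$. The faces and spans of the cube $[-1,1]^r$ are
$$F(I,\sigma)=\{x\in[-1,1]^r:x_j=\sigma_j\text{ for }j\notin I\},\qquad L(I,\sigma)=E_I+\mathbb R\sigma,$$
where $|I|=k$ and $\sigma\in\{\pm1\}^r$. We call $I$ the *free set*. We write $x^j$ for $x$ with coordinate $j$ negated, and $h_j$ for column $j$ of $H$.

Norms are Euclidean or operator norms. A Gaussian matrix has independent $N(0,1)$ entries. Throughout, $r$ is large and $o(1)$ refers to $r\to\infty$. In statements about the cube, $k$ is fixed and the positive constants $c,C$ may depend on it. Otherwise they are absolute.

### 2.2 Statistical Queries and Designs

A *statistical-query (SQ) algorithm* with tolerance $\zeta$ adaptively chooses functions $\phi:\mathbb R^M\to[-1,1]$ and receives $\mathbb E\phi(y)$ with an arbitrary error of at most $\zeta$ (Kearns, 1998). This models moment methods and gradient iterations that use the data only through averages of that accuracy.

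Let $\omega$ be the uniform law on $S^{M-1}$. A *$d$-design* is a probability measure on $S^{M-1}$ that agrees with $\omega$ on all polynomials of degree at most $d$.

## 3 Stable Identifiability on Face-Span Skeletons

### 3.1 Data Model and Feasible Set

We observe
$$y_n=Hs_n+w_n,\qquad n=1,\dots,N.$$
The $s_n$ are independent draws from an unknown law $\mu$ on $\Sigma$, which may depend on $H$. In this section the noise is arbitrary subject to $\|w_n\|\le\eta$, where $0<\eta\le1$.

For $0<\gamma\le1$, define
$$\mathcal H(q,\gamma)=\{H\in\mathbb R^{M\times r}:\ \|H\|\le r,\ \ \|Hx\|\ge\gamma\|x\|\text{ on every sum of }q\text{ spans}\}.$$
The lower bound, which we call the *margin*, is the quantitative form of the $q$-GP assumption of Anonymous (2027). A pair $(H',S')$ is *feasible* if
$$H'\in\mathcal H(q,\gamma),\qquad s'_n\in\Sigma,\qquad \|y_n-H's'_n\|\le\eta\quad\text{for all }n.$$
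The true pair is feasible whenever $H\in\mathcal H(q,\gamma)$.

**Proposition 3.1 (Gaussian margin).** *If $qp\le M\le r$, then with probability $1-o(1)$ a Gaussian $H$ lies in $\mathcal H(q,\gamma)$ for*
$$\gamma=r^{-1/2}\,(r^2J^q)^{-1/(M-qp+1)}.$$

### 3.2 Conditions on the Source Law

Call $\mathcal P$ *sign-symmetric* if it is invariant under changes of coordinate signs. Examples include all combinations of signed amplitude bounds and overlapping $\ell_1$ budgets.

**Definition 3.1 (Connected law).** On a sign-symmetric polytope, $\mu$ is *$\kappa$-connected* if, for some $T$, there is a random path $x_0,\dots,x_T$ such that $x_0\sim\mu$, $x_T=-x_0$, each step changes at most one sign, and $\sum_t\operatorname{law}(x_t)\le\mu/\kappa$.

Independent uniform signs with arbitrarily dependent magnitudes give $\kappa=1/(r+1)$, by flipping the coordinates in order.

On the cube, a purely local condition suffices. For distinct $i,j,l$, a *square of type $(i,j,l)$* consists of the faces
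$$F(I,\sigma),\quad F(I,\sigma^j),\quad F(I,\sigma^l),\quad F(I,\sigma^{jl}),$$
where $j,l\notin I$ and, if $k\ge1$, $i\in I$. Let $\bar\mu$ be the sub-probability law of $s/\|s\|_\infty$ on the event $\|s\|_\infty\ge r^{-2}$.

**Definition 3.2 (Spread law).** On the cube, $\mu$ is *$\kappa$-spread* if for every type there are a random square of that type, a point $X$ uniform on that square, and an event $\mathcal A$ of probability at least $31/32$, such that $\kappa\,\mathbb P(X\in\cdot\,,\mathcal A)\le\bar\mu$.

Informally, resampling a few coordinates must not make a typical source atypical. Strong dependence is allowed. Suppose that $\bar\mu$ is a probability law with density proportional to $e^{\psi}$ on the union of the $k$-faces, and that changing one coordinate changes $\psi:[-1,1]^r\to\mathbb R$ by at most $\beta$. Then $\mu$ is $\kappa$-spread with $\kappa=e^{-C\beta}/(2r)$ (Appendix A). This includes bounded-degree Ising models at every fixed temperature.

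### 3.3 Identifiability

The first result removes the ambiguity peculiar to $M<r$, namely sample-dependent motion along the kernel.

**Theorem 3.2 (Linear identifiability).** *Let $\mathcal P$ be sign-symmetric, let $k$ be arbitrary, and take $q=4$. Suppose that $H\in\mathcal H(4,\gamma)$, that $\mu$ is $\kappa$-connected, and that*
$$N\ge \frac{CMr\log(r/\eta)}{\delta\kappa},\qquad 0<\delta<1.$$
*With probability at least $1-e^{-r}$, every feasible pair has a matrix $B\in\mathbb R^{r\times r}$ such that*
$$\|s'_n-Bs_n\|\le\frac{12\eta}{\kappa\gamma}\quad\text{for all but }\delta N\text{ samples}.$$
*This $B$ is invertible if the least eigenvalue of $S'S'^\top/N$ exceeds $\delta r+(12\eta/(\kappa\gamma))^2$.*

For the cube we recover the mixing matrix and every sample.

**Theorem 3.3 (Joint recovery on the cube).** *Let $\mathcal P=[-1,1]^r$, fix $k$, and take $q=\max\{4,p+1\}$. Suppose that $H\in\mathcal H(q,\gamma)$, that $\mu$ is $\kappa$-spread, and that*
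$$\eta\le(\gamma/r)^C,\qquad N\ge \frac{CMr\log(r/\eta)}{\kappa}.$$
*With probability at least $1-e^{-r}$, every feasible pair has a gain $a>0$ and a signed permutation $Q$ such that*
$$\|H-aH'Q\|+\max_n\|s'_n-aQs_n\|\le(r/\gamma)^C\eta .$$

No scattering condition is needed. As in Anonymous (2027, Appendix H), one boundary sample calibrates the gain: $\max_n\|s'_n\|_\infty$ then equals $a$ up to the displayed error. Appendix B proves both theorems.

## 4 Lower Bounds for Canonical Models

The next theorem constructs source laws that conceal a typical mixing matrix.

**Theorem 4.1 (Designs on the projected skeleton).** *Let $H$ be Gaussian and $M\ge4$. Each statement holds with probability $1-o(1)$.*

*(a) Let $\mathcal P$ be the cube, with $k$ fixed and $r\ge CM\log r$. There is an $r^{-4}$-spread law $\mu$ under which $Hs$ is distributed as a $d$-design, for an even $d\ge Me^{cr/M}$.*

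*(b) Let $\mathcal P$ be the $\ell_1$ ball or its nonnegative part, with $2p\le M$ and $p\log r\ge CM\log M$. There are a law $\mu$ and a radius $R>0$ under which $Hs/R$ is distributed as a $d$-design, for an even $d\ge Mr^{p/(4M)}$. Sampling from $\mu$ almost surely populates every cell with infinitely many points in linear general position.*

To state the consequences, fix such $H$ and $\mu$, draw a uniformly random orthogonal matrix $O$, and observe
$$y=OHs+w,\qquad w\sim N(0,\eta^2I_M),\quad\eta\ge0,\tag{1}$$
with noise independent of $s$. Rotation preserves both the Gaussian distribution of $H$ and its margin.

**Lemma 4.2 (Designs conceal the rotation).** *Suppose that $Hs$ is distributed as a $d$-design, with $d$ even and $M\ge4$.*

*(i) Consider an SQ algorithm making $m$ queries of tolerance $\zeta$. Except with probability $m\zeta^{-2}(M/d)^{(M-2)/2}$, all its queries can be validly answered as if $Hs\sim\omega$, without reference to $O$.*

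*(ii) If $d\eta^2\ge10$, then $N$ samples from (1) are within total variation $N2^{-d/2}$ of a law that does not depend on $O$.*

Say that an estimate *locates the first atom* if one of its $r$ columns spans a line within angle $1/r$ of $Oh_1$. An estimate independent of $O$ does so with probability at most $r\cdot r^{-(M-1)}=o(1)$. Our main result combines these statements.

**Theorem 4.3 (Measurement law and computational gap).** *Let $\mathcal P$ be the cube, fix $k$, and let $p\max\{4,p+1\}\le M<r$. With probability $1-o(1)$, a Gaussian $H$ has the following properties in model (1). In (i) and (ii), $b=\log(1/\eta)$ satisfies $C\log r\le b\le r^2$.*

*(i) If $M\ge Cr/b$, then for every $r^{-4}$-spread law, polynomially many samples recover both factors with probability $1-o(1)$. The error, measured as in Theorem 3.3, is at most $\sqrt\eta$.*

*(ii) If $M\le cr/b$, then for some $r^{-4}$-spread law, every estimator using at most $\exp(\eta^{-2})$ samples locates the first atom with probability $o(1)$.*

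*(iii) If $M\le cr/\log r$, then for some $r^{-4}$-spread law and every $\eta\ge0$, every SQ algorithm with at most $2^{cr}$ queries of tolerance at least $2^{-cr}$ locates the first atom with probability $o(1)$.*

*In the setting of Theorem 4.1(b), the conclusion of (iii) holds for the law given there, with $r^{cp}$ queries and tolerance $r^{-cp}$.*

*Proof.* For (i), we have $J\le r^k2^r$ and $M-qp+1\ge M/(qp)$. Proposition 3.1 therefore gives $\log(r/\gamma)\le C(\log r+r/M)$. With probability $1-o(1)$, polynomially many noise vectors all have norm at most $r\eta$. Apply Theorem 3.3 with this noise bound. Its error $(r/\gamma)^Cr\eta$ is at most $\sqrt\eta$ under the assumptions on $b$.

For (ii), the assumptions imply $r\ge CM\log r$. When $c$ is small, Theorem 4.1(a) gives $d\ge\eta^{-4}$, and Lemma 4.2(ii) applies.

For (iii) and the last assertion, use Lemma 4.2(i) and $(M-2)/2\ge M/4$. The factor $(M/d)^{(M-2)/2}$ is $e^{-\Omega(r)}$ for the cube and at most $r^{-p/16}$ for the sparse models. ∎

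Parts (i) and (iii) hold together when $M$ is a small constant multiple of $r/\log r$ and $\eta=r^{-C'}$ for a large constant $C'$. The gap thus occurs at logarithmic overcompleteness and inverse-polynomial noise. The lower bounds apply even if the learner knows $H$ and $\mu$ and lacks only $O$. In all three models, the SQ bound is a fixed positive power of the cell count $J$.

## 5 Conclusions and Limitations

Dense dependent codes on the cube can be identified stably without populating every cell. The constant measurement budget of the noiseless theory becomes $r/\log(1/\eta)$ under small noise. For SQ algorithms, exponential cost remains unavoidable at logarithmic overcompleteness. An efficient guarantee for such a solver must therefore restrict the source dependence further than identifiability does.

**Limitations.** Our feasible set imposes a margin on candidates, and we give no efficient way to search it. Full recovery is proved for the symmetric cube with fixed face dimension; Theorem 3.2 does not show that $B$ is a polytope symmetry. The hard laws depend on $H$ and are not claimed to be sufficiently scattered. SQ bounds do not cover all algorithms, and lattice reduction evades them in some noiseless problems (Zadik et al., 2022). The computational question for $r/\log r\ll M<r$ remains open.

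## A Verification of the Conditions

**Proof of Proposition 3.1.** Restricted to a fixed subspace of dimension $D\le qp$, the matrix $H$ is an $M\times D$ Gaussian matrix. If its least singular value is at most $\gamma$, some column lies within $\gamma\sqrt D$ of the span of the others. That distance is a chi variable with $M-D+1$ degrees of freedom, and $\mathbb P(\chi_m\le t)\le t^m$. Summing over at most $J^q$ subspaces bounds the failure probability by
$$J^qr(\gamma\sqrt r)^{M-qp+1}=1/r.$$
Also, $\|H\|\le3\sqrt r\le r$ with probability $1-o(1)$. ∎

**The example after Definition 3.2.** Uniform points with two given free sets can be coupled to differ in at most $2k$ coordinates. The $\bar\mu$-masses of any two free sets are therefore within a factor $e^{2k\beta}$. Hence the free sets admissible for a given type have total mass at least $e^{-2k\beta}/(2r)$.

Draw $x$ from $\bar\mu$ conditioned on such a free set, and take the square through $x$. A uniform point $X$ of this square resamples $k+2$ coordinates of $x$. Its density is thus at most $e^{(k+2)\beta}$ times that of $x$, which gives the stated $\kappa$.

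## B Proofs of the Identifiability Theorems

**Proof overview.** A net argument shows that a feasible matrix fits most of the source law. The margin then transfers short linear relations from true sources to their fitted codes. Summing these relations along paths proves Theorem 3.2. Classifying the images of squares proves Theorem 3.3.

### B.1 From the Samples to the Source Law

Take an $(\eta/\sqrt r)$-net of $\{G:\|G\|\le r\}$ with at most $(r/\eta)^{3Mr}$ elements. For each net element $G$, put
$$A_G=\{x\in\Sigma:\operatorname{dist}(Hx,G\Sigma)\le3\eta\}.$$
Let $(H',S')$ be feasible and let $G$ be a net element nearest to $H'$. Points of $\Sigma$ have norm at most $\sqrt r$, so $A_G$ contains every $s_n$. For the same reason, there is a map $f:A_G\to\Sigma$ with
$$\|Hx-H'f(x)\|\le4\eta .\tag{2}$$

A fixed set of mass less than $1-\beta$ contains all the samples with probability at most $e^{-\beta N}$. Suppose that $N\ge CMr\log(r/\eta)/\beta$. By a union bound, with probability at least $1-e^{-r}/2$, every feasible pair satisfies
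$$\mu(A_G)\ge1-\beta.\tag{3}$$

### B.2 Proof of Theorem 3.2

Take $\beta=\delta\kappa/2$. Attach to the samples independent paths from Definition 3.1. For each $G$ satisfying (3), a path leaves $A_G$ with probability at most $\delta/2$. Chernoff's bound and a union bound over the net show that at most $\delta N$ paths do so, except with probability $e^{-r}/2$.

Fix a feasible pair. For each $i$, consider the pairs $x,x^i\in A_G$ with $x_i\ne0$. Choose one for which $|x_i|$ is at least half its supremum, and set
$$Be_i=\frac{f(x)-f(x^i)}{2x_i}.$$
If there is no such pair, set $Be_i=0$.

For any pair $z,z^i\in A_G$, the vector $f(z)-f(z^i)-B(z-z^i)$ lies in a sum of four spans. By (2) and $|z_i|\le2|x_i|$, its image under $H'$ has norm at most $24\eta$. The vector itself therefore has norm at most $24\eta/\gamma$. Summing along a path from $s_n$ that stays in $A_G$ gives
$$\|f(s_n)-f(-s_n)-2Bs_n\|\le24T\eta/\gamma .$$
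The margin also gives $\|f(s_n)+f(-s_n)\|\le8\eta/\gamma$ and $\|s'_n-f(s_n)\|\le6\eta/\gamma$. Hence $\|s'_n-Bs_n\|\le(12T+10)\eta/\gamma$. Comparing total masses in Definition 3.1 gives $T+1\le1/\kappa$, which proves the error bound.

Finally, if $u^\top B=0$ for a unit vector $u$, then $\|u^\top S'\|^2/N\le\delta r+(12\eta/(\kappa\gamma))^2$. ∎

### B.3 Proof of Theorem 3.3

**Conventions.** Put $\Lambda=r/\gamma$. A quantity is *small* if its norm is at most $\Lambda^C\eta$, *large* if it is at least $\Lambda^{-C}$, and *bounded* if it is at most $\Lambda^C$. We write $u\approx v$ when $u-v$ is small. These exponents increase only a number of times depending on $k$. The constant in the hypothesis on $\eta$ is chosen last, so that nothing is both small and large. We use two elementary facts.

**(F1)** A matrix with at most $qp$ independent columns in $\{0,\pm1\}^r$ has a large least singular value. Indeed, its Gram determinant is a positive integer.

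**(F2)** For a nonzero linear map $A$ on $L(I,\sigma)$, the fraction of $F(I,\sigma)$ on which $\|Ax\|\le\theta$ is at most $C\theta/\|A\|$.

To prove (F2), compose $A$ with a unit functional attaining its norm. On the face this gives $c_0+\sum_{i\in I}c_ix_i$, whose largest coefficient has magnitude $c_*\ge\|A\|/\sqrt p$. If some $i\in I$ has $|c_i|\ge c_*/(2k)$, integrate over $x_i$. Otherwise the function has magnitude at least $c_*/2$ throughout the face.

**Fitted squares.** Take $\beta=\kappa/32$ in (3). Call a point $x$ of a $k$-face *fitted* if there is $f(x)\in r^2\Sigma$ with $\|Hx-H'f(x)\|\le4r^2\eta$. Rescaling (2) shows that the unfitted points have $\bar\mu$-mass at most $\kappa/32$.

The point $X$ in Definition 3.2 is therefore unfitted with probability at most $1/16$. For each type, we can thus fix a square in which at least three quarters of every face is fitted. We show from these squares that
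$$H\approx aH'Q\tag{4}$$
for some $a>0$ and signed permutation $Q$.

**Case $k=0$.** All four vertices $\sigma,\sigma^j,\sigma^l,\sigma^{jl}$ of a chosen square are fitted. Write their images under $f$ as $a_m\tau_m$, with $a_m\ge0$ and $\tau_m\in\{\pm1\}^r$ for $m=1,\dots,4$. The margin of $H$ and (F1) show that each $a_m$ is large and that no two $\tau_m$ are parallel. Since $\sigma-\sigma^j-\sigma^l+\sigma^{jl}=0$, the margin of $H'$ gives
$$a_1\tau_1-a_2\tau_2-a_3\tau_3+a_4\tau_4\approx0 .$$

Each coordinate of this relation partitions $a_1,\dots,a_4$ by sign into two groups with nearly equal sums. Neither group can be empty. A partition with group sizes one and three is incompatible with any other partition, because every $a_m$ is large.

As no two $\tau_m$ are parallel, every pair of indices must share a group in some coordinate. Hence all three partitions into two pairs occur. It follows that $a_1\approx a_2\approx a_3\approx a_4$, and then that the integer vector $\tau_1-\tau_2-\tau_3+\tau_4$ is zero. Consequently
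$$v_j=\sigma_j(\tau_1-\tau_2)/2,\qquad v_l=\sigma_l(\tau_1-\tau_3)/2$$
are nonzero vectors in $\{0,\pm1\}^r$ with disjoint supports. They satisfy $h_j\approx a_1H'v_j$ and $h_l\approx a_1H'v_l$.

Suppose that another chosen square gives $h_j\approx\tilde a_1H'\tilde v_j$. The margin on four spans yields $a_1v_j\approx\tilde a_1\tilde v_j$, so $v_j=\tilde v_j$ and $a_1\approx\tilde a_1$. Thus $v_1,\dots,v_r$ are well defined, nonzero and disjointly supported. They form a signed permutation $Q$. Any two squares are linked through a third that shares a flipped index with each, so all the gains agree up to a small error. This proves (4).

**Case $k\ge1$.** We proceed in four steps.

*Step 1: match each face with a span.* Let $F$ be a face of a chosen square and let $L$ be its span. By (F2), we can choose fitted points $x_1,\dots,x_p\in F$, each at large distance from the span of its predecessors. Define a linear map $T$ on $L$ by $Tx_m=f(x_m)$.

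Then $T$ is bounded and $H'T\approx H$ on $L$. The margin of $H$ makes the least singular value of $T$ large. For fitted $x\in F$, the vector $f(x)-Tx$ lies in a sum of $p+1$ spans, so $f(x)\approx Tx$.

Since $\dim T(L)=k+1$, the image $T(L)$ contains a unit vector orthogonal to $E_K$ for every $k$-set $K$. Apply (F2) to the projection of $T$ onto $E_K^\perp$ and sum over the at most $r^k$ sets $K$. We find that, on at least half of $F$, the point $x$ is fitted and $Tx$ is at large distance from every $E_K$.

For such $x$, the common magnitude of $f(x)$ outside its free set $K$ is large. Hence $f(x)\in L(K,\operatorname{sign}Tx)$, with $\operatorname{sign}0=1$. A $p$-dimensional subspace has at most $r^C$ sign patterns. Therefore a single span $L'$ contains $f(x)$ for a fraction $r^{-C}$ of $F$.

By (F2), the component of $T$ orthogonal to $L'$ is small. Removing it gives an isomorphism $T:L\to L'$ such that $T$ and $T^{-1}$ are bounded and $H'T\approx H$.

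*Step 2: the four matched spans share a free set.* Write $T_m:L_m\to L'_m$ for the maps of the four faces, in the order $\sigma,\sigma^j,\sigma^l,\sigma^{jl}$.

Corresponding sums of true and matched spans have equal dimension. To see this, choose a basis of a sum of the $L_m$ from their $\{0,\pm1\}$ generators, and map each basis vector by its $T_m$. A linear relation among the images would contradict (F1) and the margin of $H$. The reverse inequality follows in the same way from the maps $T_m^{-1}$ and the margin of $H'$.

Thus any two of the $L'_m$ span dimension $k+2$, while any three, and all four, span dimension $k+3$. Their pairwise intersections have dimension $k$. These intersections coincide, since otherwise one span would lie in the sum of two others. Call the common intersection $U$.

Suppose that two of the spans have different free sets $K_1,K_2$, and put $K_0=K_1\cap K_2$. Since $K_1\cup K_2\ne[r]$, there is a sign vector $\tau$ with $U\subseteq E_{K_0}+\mathbb R\tau$. Dimensions force equality and $|K_0|=k-1$. Every span containing this $U$ has the form $U+\mathbb Re_m$ with $m\notin K_0$. Four distinct such spans have a sum of dimension $k+4$, a contradiction. The matched spans therefore share a free set $K$.

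For a unit vector $x\in E_I$, the margin gives $T_1x\approx T_2x$. The sign vectors of $L'_1$ and $L'_2$ are not parallel outside $K$, so (F1) shows that $T_1x$ is within a small distance of $E_K$. The same argument applies to the inverse maps. Hence
$$\begin{aligned}i\in I&\ \Longrightarrow\ h_i\approx H'z\ \text{ for some bounded }z\in E_K,\\ m\in K&\ \Longrightarrow\ h'_m\approx Hu\ \text{ for some bounded }u\in E_I.\end{aligned}\tag{5}$$

*Step 3: match the atoms.* Fix $i$ and consider all chosen squares of types $(i,j,l)$. By the margin of $H'$, their vectors $z$ in (5) agree pairwise up to small errors. These vectors are large, so some coordinate $\pi(i)$ is large in all of them. It follows that $\pi(i)$ belongs to each of the corresponding sets $K$.

Apply the second line of (5) with $m=\pi(i)$. The resulting vectors $u$ agree pairwise up to small errors, by the margin of $H$. The one from type $(i,j,l)$ has $u_j=0$. Hence every coordinate other than $i$ is small, and
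$$h_i\approx c_ih'_{\pi(i)}$$
with $c_i$ large and bounded. The margin of $H$ on $E_{\{i,j\}}$ shows that $\pi$ is injective.

*Step 4: match the gains.* In a square of type $(i,j,l)$, the margin on three spans gives
$$T_1\sigma-T_2\sigma^j\approx2\sigma_jc_je_{\pi(j)}.$$
We have $\pi(j)\notin K$, since otherwise (5) would give $h_j\approx Hu$ with $u\in E_I$, contradicting the margin.

Outside $K$, the entries of $T_1\sigma$ have a common magnitude $a$, and those of $T_2\sigma^j$ have a common magnitude $a'$. Any coordinate outside $K\cup\{\pi(j)\}$ gives $a\approx a'$. The difference at $\pi(j)$ is large, so the signs there are opposite and $|c_j|\approx a$. Likewise $|c_l|\approx a$. Since $j$ and $l$ were arbitrary, (4) follows.

**Recovery of the samples.** In both cases, (4) and feasibility give $H'(s'_n-aQs_n)\approx0$ for every $n$. Signed permutations preserve the set of spans, so the margin on two spans gives $s'_n\approx aQs_n$. ∎

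## C Spherical Designs

### C.1 Completing a Measure to a Design

Nets and displacements in this subsection use geodesic distance.

**Lemma C.1.** *Let $Z$ be a finite $\varepsilon$-net of $S^{M-1}$, and suppose that $\varepsilon dM^2\le1/6$. Let $\lambda$ be obtained from a measure $0\le\lambda_0\le\omega/2$ by moving mass a distance at most $\varepsilon$. Let $\lambda'$ be any probability measure on the sphere. For all sufficiently small $t\ge0$, there is a nonnegative measure $\nu$ on $Z$ such that $\lambda+t\lambda'+\nu$ is a $d$-design.*

*Proof.* Let $g$ be a polynomial of degree at most $d$, and put
$$\operatorname{osc}(u)=\sup_{\operatorname{dist}(u,v)\le\varepsilon}|g(v)-g(u)|.$$
For $a<b$, let $D_{ab}$ denote differentiation along rotations of the coordinate plane $(a,b)$. These operators do not increase degree. On each rotation orbit, $g$ is a trigonometric polynomial of degree at most $d$. The $L^1$ Bernstein inequality $\int|g'|\le d\int|g|$ (Zygmund, 1959, Chapter X) therefore gives $\|D_{ab}g\|_1\le d\|g\|_1$, with norms in $L^1(\omega)$.

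If $\operatorname{dist}(u,v)\le\varepsilon$, then $v=e^Au$ for a skew matrix $A$ whose entries have magnitude at most $\varepsilon$. We have
$$g(e^Au)=\sum_{m\ge0}\frac1{m!}\Big(\sum_{a<b}A_{ab}D_{ab}\Big)^mg(u).$$
Expand the powers, bound each $|A_{ab}|$ by $\varepsilon$, and then integrate over $u$. This gives
$$\|\operatorname{osc}\|_1\le(e^{\varepsilon dM^2/2}-1)\|g\|_1\le0.1\,\|g\|_1 .$$

Now suppose that $g\ge0$ on $Z$. Its negative part is then at most $\operatorname{osc}$, so $\int g\,d\omega\ge0.8\|g\|_1$. Also,
$$\int g\,d\lambda\le\tfrac12\int(|g|+\operatorname{osc})\,d\omega\le0.55\,\|g\|_1.$$
All norms on this finite-dimensional space are equivalent. For small $t$, every such $g$ therefore satisfies $\int g\,d(\omega-\lambda-t\lambda')\ge0$. By Farkas' lemma, this functional is a nonnegative combination of evaluations at points of $Z$. Its coefficients define $\nu$. Taking $g=1$ shows that the total mass is one. ∎

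### C.2 Proof of Lemma 4.2

Let $\xi$ be the design.

**(i)** Averaging a query over the noise gives a function $\phi:S^{M-1}\to[-1,1]$. Let $\phi_\ell$ be its spherical harmonic components. Let $P_\ell$ be the Gegenbauer polynomials of the sphere, normalized by $P_\ell(1)=1$. We use the standard identities
$$\mathbb E_O\,\phi(Ou)\phi(Ov)=\sum_{\ell\ge0}\|\phi_\ell\|_2^2P_\ell(\langle u,v\rangle),\qquad P_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,W\big)^\ell,$$
where $W$ is a coordinate of a uniform point of $S^{M-2}$ (Müller, 1966).

For $\ell\ge d$, the second identity gives
$$|P_\ell(t)|\le\Psi(t):=\mathbb E\big(t^2+(1-t^2)W^2\big)^{d/2}.$$
The function $\Psi$ is a polynomial of degree at most $d$. The design property removes the terms $1\le\ell\le d$ and also evaluates the integral of $\Psi$. Therefore
$$\operatorname{Var}_O\int\phi(Ou)\,d\xi(u)\le\iint\Psi(\langle u,v\rangle)\,d\xi\,d\xi=\int(u_1^2+u_2^2)^{d/2}\,d\omega .$$
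Under $\omega$, the variable $u_1^2+u_2^2$ has law $\mathrm{Beta}(1,\alpha)$ with $\alpha=(M-2)/2\ge1$. The last integral is at most
$$\alpha\int_0^\infty e^{-dx/2}x^{\alpha-1}dx=\Gamma(\alpha+1)(2/d)^\alpha\le(M/d)^\alpha .$$

Fix the algorithm's randomness and run it with the answers $\int\phi\,d\omega$. This fixes its $m$ queries independently of $O$. Chebyshev's inequality and a union bound show that all these answers are valid with the stated probability.

**(ii)** We use the usual moment comparison for Gaussian mixtures (Wu & Yang, 2020). Each rotation of $\xi$ is again a design, so it suffices to treat $\xi$. Let $\varphi$ be the $N(0,\eta^2I)$ density, and let $g_1=\xi*\varphi$ and $g_0=\omega*\varphi$. Then
$$\int\frac{(g_1-g_0)^2}{\varphi}=\iint e^{\langle u,v\rangle/\eta^2}\,d(\xi-\omega)\,d(\xi-\omega)\le4\sum_{m>d}\frac{\eta^{-2m}}{m!}\le4\sum_{m>d}(e/10)^m\le2^{-d}.$$
By Cauchy–Schwarz, the total variation distance is at most $2^{-d/2}$ per sample. ∎

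## D Construction of the Hard Source Laws

### D.1 Covering by Gaussian Signed Sums

**Lemma D.1.** *Let $H$ be Gaussian with $r\ge CM\log r$. For each fixed $y$ with $\|y\|\le10(M+\log r)$,*
$$\min_{\sigma\in\{\pm1\}^r}\|H\sigma-y\|\le e^{-cr/M}$$
*with probability $1-o(1)$, uniformly in $y$.*

*Proof.* **One block.** Let $G$ be an $M\times n$ Gaussian matrix with $\alpha=n/M\ge200$, and let $\|y\|\le n/10$. Put
$$\theta=e^{-\alpha/20},\qquad a=\frac{\|y\|^2}{n(1+\theta^2)},\qquad \Phi(G)=\min_\sigma\|G\sigma-y\|.$$
Write $\varphi_v$ for the $N(0,vI_M)$ density, and set $Z=2^{-n}\sum_\sigma\varphi_{\theta^2n}(y-G\sigma)$. Then $\mathbb EZ=\varphi_{(1+\theta^2)n}(y)$. If $Z\ge\mathbb EZ/2$, the largest term of the average gives
$$\Phi(G)^2\le\theta^2n\big(M\log(1+\theta^{-2})+a+2\big)\le\theta^2n^2 .$$

Let $\rho$ be the average of $n$ independent uniform signs, and put $\varrho=\rho/(1+\theta^2)$. The bivariate Gaussian density formula gives
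$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big[(1-\varrho^2)^{-M/2}\exp\frac{a\varrho}{1+\varrho}\Big].$$
When $|\rho|\le1/2$, the integrand is at most $e^{M\rho^2+a\varrho}$. To bound the mean of this expression, write $e^{M\rho^2}=\mathbb E_ge^{\sqrt{2M}g\rho}$ with $g$ standard normal, and use $\mathbb Ee^{t\rho}\le e^{t^2/(2n)}$.

The event $|\rho|>1/2$ has probability at most $2e^{-n/8}$, and the integrand never exceeds $(2/\theta^2)^{M/2}e^{n/100}$. Together these bounds give
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1-2/\alpha)^{-1/2}\exp(\|y\|^4/n^3)+e^{-n/20}.\tag{6}$$

We draw two consequences. First, if $\alpha\to\infty$ and $\|y\|\le n^{0.7}$, Chebyshev's inequality gives
$$\Phi(G)\le ne^{-\alpha/20}\quad\text{with probability }1-o(1).\tag{7}$$

Second, the Paley–Zygmund inequality always gives $\mathbb P(\Phi\le n\theta)\ge\frac1{12}\exp(-\|y\|^4/n^3)$. The function $\Phi$ is $\sqrt n$-Lipschitz in the Frobenius norm. Gaussian concentration bounds each tail at distance $t\sqrt n$ from its mean by $e^{-t^2/2}$. The lower tail first bounds $\mathbb E\Phi$, and the upper tail then gives
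$$\Phi(G)\le ne^{-\alpha/20}+2\|y\|^2/n+(3+t)\sqrt n\quad\text{with probability at least }1-e^{-t^2/2}.\tag{8}$$

**Several blocks.** If $M\le r^{0.6}$, apply (7) with $n=r$.

Otherwise $\|y\|\le20M$. Fix a large integer $\alpha_0$ and put $\alpha_j=2^j\alpha_0$. Let $j_*$ be the least integer with $2^{j_*}\ge\log r$. For $0\le j<j_*$, use a fresh block of $\alpha_jM$ columns to approximate the current residual. These blocks use at most $2\alpha_0M\log r\le r/2$ columns.

Let $Mx_j$ be the residual norm before block $j$, and put $\beta=2r^{0.55}/M\le1$. Applying (8) with $t=r^{0.04}$ gives, at all stages with probability $1-o(1)$,
$$x_0\le20,\qquad x_{j+1}\le\alpha_je^{-\alpha_j/20}+2x_j^2/\alpha_j+\beta/2 .$$
For large $\alpha_0$, induction yields $x_j\le\max\{e^{-2^j},\beta\}$ for $j\ge1$. In particular, the hypothesis of (8) holds at each stage. The final residual has norm at most $2r^{0.55}$. Apply (7) to the remaining columns. The factor $n$ in (7) is absorbed because $r\ge CM\log r$. ∎

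### D.2 Proof of Theorem 4.1(a)

Put $\varepsilon=e^{-c_1r/M}$ for a sufficiently small constant $c_1$.

**A net of vertex directions.** Split the columns of $H$ into two halves. For $m=1,2$, let $A_m$ be the $(\varepsilon/4)$-neighborhood of the signed sums of half $m$. By Lemma D.1, Fubini's theorem and Markov's inequality, with probability $1-o(1)$ both sets have standard Gaussian measure $1-o(1)$.

For any unit vector $u$, the laws $N(0,I)$ and $N(2u,I)$ are at total variation distance less than $0.7$. Hence $A_1$ meets $2u-A_2$, and some $\sigma$ satisfies $\|H\sigma-2u\|\le\varepsilon/2$. In particular $\|H\sigma\|\ge1$, so $\sigma/\|H\sigma\|\in\Sigma$. The images of these sources form an $\varepsilon$-net $Z$ of the sphere.

**A spread component.** Put $v=M+\log r$. With probability $1-o(1)$, we have $\|H\|\le r$ and $\|h_i\|\le3\sqrt v$ for all $i$. Draw $g\sim N(0,vI_M)$ and let $\sigma(g)$ minimize $\|H\sigma-g\|$. Since $\mathbb P(\|g\|\le10v)\ge0.99$, Lemma D.1 shows that, with probability $1-o(1)$ over $H$,
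$$\mathbb P_g\big(\|H\sigma(g)-g\|\le\varepsilon\big)\ge0.99-o(1).$$
Fix such an $H$.

For a type $(i,j,l)$, fix an admissible free set $I$ and put $I^+=I\cup\{j,l\}$. Let $X$ be uniform on the square determined by $I$ and $\sigma(g)$. It equals $\sigma(g)$ outside $I^+$, and its coordinates in $I^+$ are independent of $g$. Define
$$V=g+H\big(X-\sigma(g)\big).$$

Sum over the $2^{k+2}$ possible restrictions of $\sigma(g)$ to $I^+$. This dominates the law of $V$ by a sum of $2^{k+2}$ mixtures of Gaussians $N(z,vI)$, all with $\|z\|\le6(k+2)\sqrt v$. Relative to $N(0,vI)$, the density of such a Gaussian has $L^2$ norm $e^{\|z\|^2/(2v)}\le C$. The relative density $\psi$ of $V$ therefore has bounded $L^2$ norm. Consequently $\mathbb P(\psi(V)>C_1)\le0.01$ for a constant $C_1$.

Let $\mathcal A$ be the event that
$$\|H\sigma(g)-g\|\le\varepsilon,\qquad\psi(V)\le C_1,\qquad\|V\|\ge2 .$$
We have $\mathbb P(\psi(V)\le C_1,\ \|V\|<2)\le C_1\mathbb P(\|g\|<2)=o(1)$. Thus $\mathbb P(\mathcal A)\ge0.98-o(1)\ge31/32$.

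On $\mathcal A$, we have $\|HX-V\|\le\varepsilon$ and $1\le\|HX\|\le r^2$. The source $s=X/\|HX\|$ therefore lies in $\Sigma$, with $\|s\|_\infty\ge r^{-2}$ and $s/\|s\|_\infty=X$. Its image $Hs$ is within geodesic distance $\varepsilon$ of $V/\|V\|$, whose law on $\mathcal A$ is at most $C_1\omega$. Define
$$\mu_0=\frac1{2C_1r^3}\sum_{\text{types}}\mathbb P(s\in\cdot\,,\mathcal A).$$
Every probability law dominating $\mu_0$ is $r^{-4}$-spread. Moreover, the image of $\mu_0$ under $H$ meets the requirement on $\lambda$ in Lemma C.1.

**Completion.** Apply Lemma C.1 with $t=0$ and with $d$ the largest even integer not exceeding $1/(6\varepsilon M^2)$. Lift the resulting measure on $Z$ to the corresponding vertex sources, and add it to $\mu_0$. This gives $\mu$. Since $r\ge CM\log r$, we have $d\ge Me^{c_1r/(2M)}$. ∎

### D.3 Proof of Theorem 4.1(b)

The assumptions imply $r\ge M^8$. Put $\vartheta=r^{-1/(2M)}$, and split the columns into $p$ blocks of size at least $r/M$. Take a Euclidean $(\vartheta/M)$-net of the sphere with at most $(3M)^M\sqrt r$ points.

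For $0<t<1$, a uniformly random ray passes within distance $t$ of a fixed unit vector with probability at least $t^{M-1}/(2M)$. This follows by comparing a spherical cap with its base. For $t=\vartheta(1-1/M)$, the probability is at least $1/(6M\sqrt r)$.

A given block therefore misses a given net point with probability at most $\exp(-\sqrt r/(6M^2))\le\exp(-r^{1/4}/6)$. By a union bound, with probability $1-o(1)$, every unit vector is within $\vartheta$ of the ray of some column in each block.

Starting from any unit vector, subtract the best nonnegative multiple of one column from each block in turn. The residual has norm at most $\vartheta^p$. The directions of $Hx$, for nonnegative $p$-sparse $x$, thus contain a finite geodesic $\varepsilon$-net with $\varepsilon=2r^{-p/(2M)}$.

Apply Lemma C.1 with $\lambda=0$ and $t>0$. Take $\lambda'$ to be the law of $Hx/\|Hx\|$ for $x$ uniform in a uniformly chosen cell. The largest even $d\le1/(6\varepsilon M^2)$ is at least $Mr^{p/(4M)}$, because $p\log r\ge CM\log M$.

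Almost surely $H$ is injective on each span. For small $R$, all the vectors $Rx/\|Hx\|$ used above therefore lie in $\Sigma$. Lifting the design to these vectors gives $\mu$. The lift of $t\lambda'$ gives each cell positive mass and gives its proper subspaces none. This proves the general-position assertion. ∎
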